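# A SHORT PROOF OF KARUSH-KUHN-TUCKER NECESSARY CONDITIONS FOR CONVEX SET OPTIMIZATION PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the multiplier rule of Tung, Khai, Hung and Ngoc for strict minimal solutions of convex set optimization problems, in which the objective and the constraints are differentiated separately. We keep their assumptions: a unique, dominating weak efficient point of the optimal value, Aubin properties of the objective and the inequality constraint, and metric subregularity of the equality constraint in all directions, zero included. The proof rests on one convex combination and one separation of convex sets. It also shows that the multipliers of the objective and the inequality constraint can be chosen not both zero. Two examples explain the role of the assumptions.

**Keywords.** Set optimization; Mixed constraints; Strict minimal solutions; Karush-Kuhn-Tucker conditions; Metric subregularity.

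**2020 Mathematics Subject Classification.** 90C46, 49J53, 90C48.

## 1. INTRODUCTION

In the set approach to set-valued optimization, the values of the objective map are compared as whole sets; see [1, 9]. Multiplier rules under mixed constraints were studied in the vector approach by Khanh and Tung [8], and in the set approach by Tung, Khai, Hung and Ngoc [12]. The main result of the latter paper is [12, Proposition 3.2], from which both of its strong duality statements are derived. It is a Karush-Kuhn-Tucker rule for convex data under Aubin and subregularity assumptions, written with three separate contingent derivatives.

The proof in [12] works with the derivatives throughout. It identifies contingent, adjacent and lower derivatives by means of results from [3, 6], corrects sequences to make them feasible, and then separates the range of the derivatives from a convex set. In infinite dimensions this last step needs further justification, since both sets may have empty interior. Another established way to use subregularity is Clarke's exact penalization [5], extended to vector problems in [13]. In [2], penalization was combined with scalarization and generalized differential calculus to obtain multiplier rules. For convex constraint maps, subregularity was characterized through normal cones and coderivatives in [14].

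Our aim is to prove [12, Proposition 3.2] using no theorem other than the separation theorem. We separate before differentiating. This gives one linear inequality on each of three graphs, and their sum is the multiplier rule. Auxiliary derivatives, feasible sequences, scalarizing functions and calculus rules are not needed.

The ingredients have classical sources. The open cone that we separate is a geometric form of an exact penalty [5, 13]. Giving each map its own variable is the decoupling device of convex analysis [4]. The convex combination is of the kind used to show that convex functions bounded above are locally Lipschitz, and to prove Robinson's error bound [10]. Our contribution is to combine them into a direct proof.

Section 2 fixes the notation. Section 3 contains the proof, followed by two examples.

## 2. PRELIMINARIES

Throughout, $X,Y,Z,W$ are real normed spaces, and $C\subset Y$, $D\subset Z$ are convex cones containing $0$ and having nonempty interior. (In [12] the spaces are also complete and the cones closed and pointed.) We write $B_X$ for the open unit ball of $X$, and $C^+$, $D^+$ for the sets of continuous linear functionals that are nonnegative on $C$, $D$, respectively. Recall that $C+\operatorname{int}C=\operatorname{int}C$ and $C\subset\operatorname{cl}\operatorname{int}C$.

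For $B\subset Y$, the set of weak efficient points is
$$\operatorname{WMin}_CB:=\{y\in B\mid (B-y)\cap(-\operatorname{int}C)=\emptyset\}.$$
The set $B$ has the *weakly $C$-minimal property* if $B\subset \operatorname{WMin}_CB+(\operatorname{int}C\cup\{0\})$.

For $P:X\rightrightarrows Y$, put $\operatorname{gr}P:=\{(x,y)\mid y\in P(x)\}$, $P_+(x):=P(x)+C$ and $\operatorname{epi}P:=\operatorname{gr}P_+$. We call $P$ *convex* if $\operatorname{gr}P$ is convex, and *$C$-convex* if $\operatorname{epi}P$ is convex. For maps into $Z$, the cone $D$ replaces $C$.

**Definition 2.1.** [3, 7, 12] Let $P:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gr}P$.

(i) The *contingent derivative* is defined by declaring $v\in DP(\bar x,\bar y)(u)$ if $(\bar x,\bar y)+t_n(u_n,v_n)\in\operatorname{gr}P$ for some $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$.

(ii) $P$ is *$C$-Aubin* at $(\bar x,\bar y)$ if, for some $L>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
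$$P(x')\cap V\subset P(x)+C+L\|x-x'\|\operatorname{cl}B_Y\qquad\forall x,x'\in U.$$

(iii) $P$ is *metrically subregular at $(\bar x,\bar y)$ in the direction $u\in X$* if, for some $\alpha\ge0$ and $\gamma>0$,
$$d(\bar x+tv,P^{-1}(\bar y))\le\alpha\, d(\bar y,P(\bar x+tv))\qquad\text{whenever }0<t<\gamma,\ \|v-u\|<\gamma.$$
It is *directionally metrically subregular* at $(\bar x,\bar y)$ w.r.t. $X$ if this holds for every $u\in X$.

**Remark 2.1.** Suppose that a continuous linear functional $\ell$ on $X\times Y$ vanishes at $(\bar x,\bar y)\in\operatorname{gr}P$ and is nonnegative on $\operatorname{gr}P$ near this point. Then $\ell(u,v)\ge0$ whenever $v\in DP(\bar x,\bar y)(u)$. Indeed, in Definition 2.1(i) we have $t_n\ell(u_n,v_n)\ge0$ for large $n$.

**Lemma 2.1.** (Separation theorem, [11, Theorem 3.4(a)]) *If $K$ and $A$ are disjoint nonempty convex subsets of a real normed space and $K$ is open, then there are a continuous linear functional $\ell$ and $\beta\in\mathbb R$ with $\ell<\beta$ on $K$ and $\ell\ge\beta$ on $A$.*

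## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:X\rightrightarrows W$, problem (P) is to minimize $F$, in the lower set order, over
$$\Omega:=\{x\in X\mid G(x)\cap(-D)\ne\emptyset,\ 0\in H(x)\}.$$
A point $\bar x\in\Omega$ is a *strict minimal solution* of (P) if no $x\in\Omega$ satisfies $F(\bar x)\subset F(x)+\operatorname{int}C$.

### 3.1. Necessary Optimality Conditions

The following statement is [12, Proposition 3.2], with its conclusion $(c^*,d^*,w^*)\neq(0,0,0)$ strengthened to $(c^*,d^*)\ne(0,0)$. We do not need the standing assumption of [12] that the derivatives have full domain.

**Proposition 3.1.** *Let $\bar x$ be a strict minimal solution of (P), $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-D)$. Assume that*

(i) *$\operatorname{WMin}_CF(\bar x)=\{\bar y\}$ and $F(\bar x)$ has the weakly $C$-minimal property;*

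(ii) *$F$ is $C$-convex, $G$ is $D$-convex and $H$ is convex;*

(iii) *$F_+$ is $C$-Aubin at $(\bar x,\bar y)$ and $G_+$ is $D$-Aubin at $(\bar x,\bar z)$;*

(iv) *$H$ is directionally metrically subregular at $(\bar x,0)$ w.r.t. $X$.*

*Then there is $(c^*,d^*,w^*)\in C^+\times D^+\times W^*$ such that $(c^*,d^*)\ne(0,0)$, $\langle d^*,\bar z\rangle=0$ and*
$$\langle c^*,y\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\tag{3.1}$$
*for all $u\in X$, $y\in DF_+(\bar x,\bar y)(u)$, $z\in DG_+(\bar x,\bar z)(u)$ and $w\in DH(\bar x,0)(u)$. Furthermore, $c^*\ne0$ under the constraint qualification*
$$\bigcup_{u\in X}\big(DG_+(\bar x,\bar z)(u)\times DH(\bar x,0)(u)\big)+\operatorname{cone}(D+\bar z)\times\{0\}=Z\times W.\tag{KRZCQ}$$

*Proof.* After translations in $X$ and $Y$, we may assume that $\bar x=0$ and $\bar y=0$. Then $F(0)\subset C$ by (i). Each of the convex sets $\operatorname{epi}F$, $\operatorname{epi}G$, $\operatorname{gr}H$ contains $(0,0)$; for $\operatorname{epi}G$ this is because $-\bar z\in D$.

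Fix $a\in\operatorname{int}C$ and $b\in\bar z+\operatorname{int}D$. There are $r>0$ and $\alpha\ge0$ such that, whenever $\|x\|<r$,
$$(x,a)\in\operatorname{epi}F,\qquad(x,b)\in\operatorname{epi}G,\qquad d(x,H^{-1}(0))\le\alpha\|w\|\quad\forall w\in H(x).\tag{3.2}$$
Indeed, for small $x$, (iii) with $x'=0$ gives $a\in F(x)+C+(a+L\|x\|\operatorname{cl}B_Y)\subset F(x)+C$, and likewise for $b$. The last estimate is (iv) in the direction $0$.

In $Y\times Z\times W\times X\times X$, consider the convex set
$$A:=\{(y,z,w,x_1-x,x_2-x)\mid (x_1,y)\in\operatorname{epi}F,\ (x_2,z)\in\operatorname{epi}G,\ (x,w)\in\operatorname{gr}H,\ \|x\|<r\}.$$
Let $K$ be the set of all $(y,z,w,p,q)$ such that, for some $\lambda>0$,
$$y+\lambda a\in-\operatorname{int}C,\qquad z+\lambda b\in-\operatorname{int}D,\qquad\alpha\|w\|+\|p\|+\|q\|<\lambda r.\tag{3.3}$$
These conditions are open and convex in $(y,z,w,p,q,\lambda)$, so $K$ is open and convex. Taking $\lambda$ small shows that
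$$(-\operatorname{int}C)\times(-\operatorname{int}D)\times\{(0,0,0)\}\subset K.\tag{3.4}$$

*Step 1: $A$ and $K$ are disjoint.* Suppose that a point of $A$, written as above, satisfies (3.3). By (3.2) and the triangle inequality, there is $s\in H^{-1}(0)$ with $\|s-x_1\|<\lambda r$ and $\|s-x_2\|<\lambda r$. Put $\hat x:=s/(1+\lambda)$. By (3.2) and convexity,
$$\Big(\hat x,\frac{y+\lambda a}{1+\lambda}\Big)=\frac1{1+\lambda}(x_1,y)+\frac\lambda{1+\lambda}\Big(\frac{s-x_1}\lambda,a\Big)\in\operatorname{epi}F.$$
Hence $F(\hat x)$ meets $-\operatorname{int}C$. The same identity with $x_2,z,b$ shows that $G(\hat x)$ meets $-\operatorname{int}D$. Also $0\in H(\hat x)$, because $\hat x$ lies on the segment from $0$ to $s$. Thus $\hat x\in\Omega$ and $F(0)\subset C\subset F(\hat x)+\operatorname{int}C$, contrary to strict minimality.

*Step 2: the multipliers.* Apply Lemma 2.1. Since $0\in A$, and $0\in\operatorname{cl}K$ by (3.4), we have $\beta=0$. So some continuous linear functional $(c^*,d^*,w^*,p^*,q^*)$ is negative on $K$ and nonnegative on $A$. By (3.4), $(c^*,d^*)$ is positive on $\operatorname{int}C\times\operatorname{int}D$. It is therefore nonzero and, by continuity, belongs to $C^+\times D^+$.

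Setting two of the three pairs in the definition of $A$ equal to $(0,0)$, we obtain
$$\begin{aligned}
\langle p^*,x\rangle+\langle c^*,y\rangle&\ge0&&\forall(x,y)\in\operatorname{epi}F,\\
\langle q^*,x\rangle+\langle d^*,z\rangle&\ge0&&\forall(x,z)\in\operatorname{epi}G,\\
-\langle p^*+q^*,x\rangle+\langle w^*,w\rangle&\ge0&&\forall(x,w)\in\operatorname{gr}H\text{ with }\|x\|<r.
\end{aligned}\tag{3.5}$$
The second line at $(0,\bar z)$, together with $\bar z\in-D$, gives $\langle d^*,\bar z\rangle=0$. The three left-hand sides thus vanish at $(0,0)$, $(0,\bar z)$ and $(0,0)$, respectively. By Remark 2.1, the three inequalities also hold on the graphs of $DF_+(0,0)$, $DG_+(0,\bar z)$ and $DH(0,0)$. Adding them at a common $u\in X$ gives (3.1).

*Step 3: $c^*\neq0$ under (KRZCQ).* Suppose that $c^*=0$. By (3.2) and the first line of (3.5), $p^*\ge0$ on $rB_X$, so $p^*=0$. Adding the inequalities for $DG_+$ and $DH$ now shows that $(d^*,w^*)$ is nonnegative on the union in (KRZCQ). It is nonnegative on $\operatorname{cone}(D+\bar z)\times\{0\}$ too, and hence on $Z\times W$. This forces $d^*=0$, contrary to $(c^*,d^*)\ne(0,0)$. $\square$

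**Remark 3.1.** Assumptions (i), (iii) and (iv) were used only to obtain $F(0)\subset C$ and (3.2), and the rest of the proof works for any $a\in Y$ and $b\in Z$ satisfying (3.2). They can therefore be replaced, respectively, by the following conditions:

- $F(\bar x)\subset\bar y+C$;
- each of $F_+$ and $G_+$ has a constant selection near $\bar x$;
- $H$ is metrically subregular at $(\bar x,0)$ in the direction $0$, which is ordinary metric subregularity.

### 3.2. The Role of the Assumptions

In both examples, $X=W=\ell^2$, $Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $G\equiv\{-1\}$, $\bar x=0$, $\bar y=0$ and $\bar z=-1$. The condition $\langle d^*,\bar z\rangle=0$ then means $d^*=0$.

No direction is named in assumption (iv) of [12, Proposition 3.2], and the proof there applies it to an arbitrary direction in $X$. The first example shows that the direction $0$ must be included. It also explains why we separate $K$ rather than the set used in [12].

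**Example 3.1.** Let $Tx:=(x_n/n)_{n\ge1}$, $h:=(1/n)_{n\ge1}$, $F(x):=\{\langle h,x\rangle\}$ and $H(x):=\{Tx\}$. (A similar operator illustrates the failure of subregularity in [2].) Then $\Omega=\{0\}$, the point $0$ is a strict minimal solution, and (i)–(iii) hold. The map $H$ is metrically subregular in every direction $u\ne0$, because $\|v\|/\|Tv\|$ is bounded near $u$.

The joint range of the three derivatives is
$$R=\{(y,z,Tu)\mid u\in\ell^2,\ y\ge\langle h,u\rangle,\ z\ge0\}.$$
If $(c^*,d^*,w^*)$ is bounded below on $R$, then $c^*\langle h,u\rangle+\langle w^*,Tu\rangle=0$ for all $u$. Thus $w_n^*=-c^*$ for all $n$, and $w^*\in\ell^2$ forces $c^*=0$ and $w^*=0$. Hence there is no nonzero multiplier.

The proof in [12] separates $R$ from $(-\operatorname{int}C)\times(-\operatorname{int}D-\bar z)\times\{0\}$. Here these two sets are convex and disjoint, yet no nonzero continuous functional separates them: we would have $c^*=0$ and $w^*=0$, and $d^*\neq0$ would have to separate $[0,\infty)$ from $(-\infty,1)$. So convexity and disjointness alone do not justify that step. In our proof, subregularity supplies the open set $K$.

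**Example 3.2.** Let $f$ be a discontinuous linear functional on $\ell^2$, $F(x):=\{f(x)\}$ and $H(x):=\{x\}$. Again $\Omega=\{0\}$, and (i), (ii), (iv) and (KRZCQ) hold. Applying (3.1) to the triples $(f(u),0,u)$, $u\in\ell^2$, gives $c^*f=-w^*$, so $c^*=0$ and $w^*=0$. Therefore (iii) cannot simply be omitted.

These triples also belong to the joint contingent derivative $D(F_+,G_+,H)(0,0,-1,0)(u)$. Moreover, $(F,G,H)(X)+\operatorname{int}C\times D\times\{0\}$ is convex and $H(X)=W$. Hence the companion rule [12, Proposition 3.1], which uses the joint derivative and has no Aubin assumption, needs an additional hypothesis in infinite dimensions.
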